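# Near-Instance-Optimal Kernel Evaluation against Data-Independent Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of estimating a kernel density by hashing depends strongly on the dataset, the query and the hash function. We ask whether one data structure can compete with the best hash function for every instance. We answer this for the Gaussian and Laplace kernels, $n$ equally weighted points, and densities at least $1/\mathrm{poly}(n)$. A competitor may apply any translation-invariant random labeling to a Gaussian projection. It may be chosen after seeing the dataset and the query, and it may sample from its buckets or scan them. For every fixed $\delta>0$ and all large $n$, our data structure attains the second-moment error bound of the best competitor, at a query cost larger by a factor $n^\delta$. The main tool is a dimension-free regularity inequality for the probability that several points collide. We also show that variance bounds based on pairwise collisions can be off by a factor $\Omega(n)$, and that under SETH our guarantee cannot be turned into a stopping rule. The threshold on $n$ comes from compactness and is not effective.

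## 1. Introduction

Many kernel methods spend most of their time evaluating sums over the training set. For a dataset $P=\{x_1,\dots,x_n\}\subset\mathbb R^d$ and a query $q$, the basic such sum is the kernel density $\mu=\frac1n\sum_i k(q,x_i)$. Random sampling (RS) estimates it to relative error $\epsilon$ from $O(1/\epsilon^2\mu)$ points. A *Hashing-Based-Estimator* (HBE) draws its samples from the hash bucket of the query, which lowers the worst case to about $1/\epsilon^2\sqrt\mu$ samples (Charikar & Siminelakis, 2017).

The worst case says little about a given instance. Siminelakis et al. (2019) found that HBE wins on some datasets and RS on others. They proposed a *diagnostic* that estimates a variance bound for each method and selects the smaller. This raises a more general question: what is the best that any hash function can do on a given instance, and can one achieve it without knowing that hash function?

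**Limitations.** The diagnostic does not answer this question, for three reasons. It compares only the schemes supplied by the user. It makes one choice for all queries. It also uses only the probability that a point collides with the query, whereas the variance depends on collisions of *triples*. We know of no description of the triple collision probabilities that hashing can produce, so there is no obvious list of schemes to compare.

### 1.1. Contributions

Let $V^*(P,q)$ be the smallest relative second moment, per point read, that a data-independent scheme achieves on $(P,q)$. Section 3 gives the exact class. It contains RS, Euclidean LSH and ball carving, as well as asymmetric schemes and schemes that cannot be evaluated efficiently.

1. **A near-instance-optimal estimator.** Fix $\delta>0$, a kernel $\exp(-\|x-q\|^\alpha)$ and a density threshold $n^{-A}$. For large $n$ and any budget $m\le n$, our data structure answers each query above the threshold in time $O(dmn^\delta)$, with relative error at most $\sqrt{V^*/m}$ with probability $0.99$ (Theorem 2). Preprocessing takes time $O(dmn^{1+\delta})$.

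2. **A universal library of hash functions.** We bound how fast multi-point collision probabilities can change with the geometry (Lemma 1). It follows that an explicit list of $\mathrm{polylog}(n)$ fast hash functions can replace every scheme in the class at a given distance scale. The loss is $n^\delta$, provided the scheme's collision probability at that scale is at least $1/\mathrm{poly}(n)$ (Theorem 1).

3. **Limits of diagnostics.** On one instance $V^*=O(1)$, while the pairwise variance bound is $\Omega(n)$ for every scheme (Proposition 1). Under SETH, no data structure with polynomial preprocessing is accurate on all such queries and also stops in time $O(d\sqrt n\,V^*)$ (Theorem 3).

These results are asymptotic. The algorithm is explicit, but we have no bound on how large $n$ must be, and we do not propose it for practical use. We do not improve any worst-case exponent.

## 2. Related Work

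**Worst-case kernel evaluation.** Backurs et al. (2019) reduced the space used by HBE. Charikar et al. (2020) treat each level of kernel values separately, scanning the buckets of a subsample. For the Gaussian kernel they obtain query time $\mu^{-1/4-o(1)}$ with data-independent hashing and $\mu^{-0.173-o(1)}$ with data-dependent hashing. Our scanning competitors are modeled on the first method. The second is outside our class, and its guarantee is incomparable with ours. Gorodissky & Wagner (2026) design hashing schemes for $p$-exponential kernels.

**Adapting to the instance.** The closest work is the diagnostic of Siminelakis et al. (2019). For range reporting, Ahle et al. (2017) compete with the best parameters of one given LSH family. Andoni & Beaglehole (2022) fit near neighbor hash functions to a dataset. To our knowledge, no earlier result competes with the exact second moment of all schemes at once. The notion of instance optimality is due to Fagin et al. (2003).

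**Techniques.** O'Donnell et al. (2014) and Aumüller et al. (2018) constrain pairwise collision probabilities, and the offset scheme of Section 5 comes from the latter. Lemma 1 combines Gaussian interpolation (Slepian, 1962) with the standard gradient bound for Gaussian smoothing. Our library enumerates short descriptions, in the spirit of Levin (1973). Lemma 3 is a confidence bound of the type introduced by Catoni (2012), close to that of Sakhi et al. (2024). We also use ball growing (Awerbuch, 1985).

## 3. Preliminaries

**Notation.** We write $r_i=\|x_i-q\|$, $k_i=k(q,x_i)$ and $s=\sum_ik_i=n\mu$. Points may repeat. We work on a real RAM with Gaussian random numbers, in which floors, elementary functions and the Gaussian distribution function take unit time.

**Kernels.** Throughout, $k(q,x)=\exp(-\|x-q\|^\alpha)$ for a fixed $\alpha>0$. The Gaussian and Laplace kernels have $\alpha=2$ and $\alpha=1$.

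### 3.1. Data-independent hashing

**Definition 1.** *A* scheme *$H$ consists of a dimension $D$ and a jointly measurable random pair of maps $f,g$ from $\mathbb R^D$ to a countable set of labels. We require that $\mathbb P[f(z_0)=g(z_1)=g(z_2)]$ is unchanged when the same vector is added to $z_0,z_1,z_2$.*

To build a hash table, draw $(f,g)$ and an independent $D\times d$ standard Gaussian matrix $G$. The bucket of the query is $I=\{i:g(Gx_i)=f(Gq)\}$. We put $p_i=\mathbb P[i\in I]$ and $p_{ij}=\mathbb P[i,j\in I]$, so that $p_{ii}=p_i$.

Constant maps give RS. The schemes of Datar et al. (2004) and Andoni & Indyk (2006), and their concatenations, also have this form. Suppose more generally that the pair and triple collision probabilities of a family are continuous functions of the distances, the same in every dimension. Applying it to $Gx/\sqrt D$ with $D\to\infty$ shows that it is a limit of schemes. Families that use a distinguished origin, or that place buckets according to the data, are not covered.

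For a *configuration* $Y=(q;x)$ or $Y=(q;x,y)$, let $\pi_H(Y)$ be the probability that its data points all fall in the bucket of $q$. Let $\Phi_H(Y)=\ln(1/\pi_H(Y))$. Both depend only on the squared pairwise distances, and we identify $Y$ with this vector. For a pair at distance $r$ we write $p_H(r)$ and $\Phi_H(r)$.

The *jittered* configuration $Y^\sigma$ moves each point by $\sigma$ along its own new axis. This adds $2\sigma^2$ to each squared distance. Equivalently, it adds independent $N(0,\sigma^2I_D)$ noise to each projected point.

### 3.2. Estimators and the benchmark

**Sampling.** The HBE draws $i$ uniformly from $I$ and returns $|I|k_i/p_i$, or $0$ if $I$ is empty. If all $p_i>0$, its mean is $s$ and its second moment is

$$M(H)=\sum_{i,j}\frac{k_i^2\,p_{ij}}{p_i^2}.\tag{1}$$

We assign it cost $1$.

**Scanning.** Let $\Lambda_\ell=\{i:2^{-\ell-1}<k_i\le2^{-\ell}\}$ be the $\ell$-th level, and suppose $p_i>0$ on it. Keep each point independently with probability $\gamma$, read all kept points of $I$, and add up $k_i/(\gamma p_i)$ over those in $\Lambda_\ell$. This is unbiased for the level. Its expected cost and second moment are

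$$c=1+\gamma\sum_jp_j,\qquad M_\ell=\sum_{i\ne j\in\Lambda_\ell}\frac{k_ik_j\,p_{ij}}{p_ip_j}+\sum_{i\in\Lambda_\ell}\frac{k_i^2}{\gamma p_i}.\tag{2}$$

Averaging copies of an estimator with cost $c$ and second moment $M$, at total cost $m$, gives the bound $cM/m$ on the mean squared error. The best division of $m$ among the levels gives $(\sum_\ell\sqrt{cM_\ell})^2/m$.

**Definition 2.** *The* benchmark *of an instance is*

$$V^*(P,q)=\frac1{s^2}\min\Big\{\inf_HM(H),\ \Big(\sum_\ell\inf_{H,\gamma}\sqrt{cM_\ell}\Big)^2\Big\}.$$

The infima are taken after $P$ and $q$ are fixed, and evaluating the hash is free. Unbiasedness gives $V^*\ge1$, and RS gives $V^*\le n$.

## 4. Regularity of collision probabilities

When $D$ is large, the projections of two slightly different triangles have nearly disjoint distributions. One might therefore expect a scheme to be able to treat them very differently. We show that it cannot, unless they are nearly degenerate.

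We state this for fractional labels. A *system* assigns to each point $a$ of a configuration random measurable functions $F_{a,\ell}:\mathbb R^D\to[0,1]$, with $\sum_\ell F_{a,\ell}\le1$. We require that

$$U_0(z)=\mathbb E\sum_\ell\prod_aF_{a,\ell}(z_a)$$

be translation invariant. Put $\pi(Y)=\mathbb E\,U_0(Gy_0,Gy_1,\dots)$ and $\Phi=\ln(1/\pi)$. The label indicators of a scheme form a system.

**Lemma 1.** *For every system, every $\sigma>0$ and all configurations $Y,Y'$,*

$$\Phi(Y'^\sigma)\le\exp\big(\|Y-Y'\|_1/\sigma^2\big)\,\Phi(Y^\sigma),$$

*where $\|Y-Y'\|_1$ is the sum of the absolute differences of the squared distances.*

The bound does not depend on $D$. Let $Y_{r,u}$ be the triple with $\|x-q\|=\|y-q\|=r$ and $\|x-y\|=u$.

**Corollary 1.** *For every scheme $H$:*

*(i) for $0<r\le r'$, the values $\Phi_H(r)$ and $\Phi_H(r')$ are within a factor $(r'/r)^4$;*

*(ii) for $u/\sqrt2<r\le r'$, the values $\Phi_H(Y_{r,u})$ and $\Phi_H(Y_{r',u})$ are within a factor $\big(\frac{r'^2-u^2/2}{r^2-u^2/2}\big)^2$;*

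*(iii) $\Phi_H(Y_{r,u})$ is non-decreasing in $u\in[0,\sqrt2r]$.*

## 5. A universal library

### 5.1. Table schemes and offset schemes

A *table scheme* is given by positive integers $D,R,w$ and a finite list of tables. It tiles $\mathbb R^D$ by randomly shifted cubes of side $R$ and divides each cube into cells of side $1/w$. A table assigns a query label and a data label to each cell of a cube. One table is drawn uniformly from the list. A point is then labeled by the index of its cube together with the entry for its cell.

**Lemma 2.** *For every scheme $H$, the function $\pi_H$ is a limit of functions $\pi_S$ of table schemes $S$, uniformly on bounded sets of configurations.*

The *offset scheme* $O_N$ has $D=1$, $g(z)=\lfloor z+b\rfloor$ and $f(z)=g(z)+N$, with $b$ uniform in $[0,1)$. Thus $O_0$ is Euclidean LSH. The function $\pi_{O_N}$ is continuous and tends to $0$ as a point moves to infinity. Also $p_{O_N}(r)>0$ for $r>0$. Offsets remove collinear triples: for $N\ge1$,

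$$y-x=\tau(x-q)\ \text{ and }\ |\tau|(N-1)\ge1\quad\Longrightarrow\quad\pi_{O_N}(q;x,y)=0.\tag{3}$$

Indeed, a collision would need both $Gx-Gq>N-1$ and $|Gy-Gx|<1$.

### 5.2. The library

**Definition 3.** *A member $L$ of the library $\mathcal L_n$ concatenates $j$ independent copies of a table scheme $S$, with jitter $\sigma$, and $l$ independent copies of $O_N$, without jitter. Here $0\le j,l\le\ln n$. The integers $N$ and $1/\sigma$ and the bit length of $S$ are at most $\log_2\log_2n$. The parameters of $S$ are written in unary and its tables in full.*

The library has $\mathrm{polylog}(n)$ members. Each can be evaluated in time $d\,\mathrm{polylog}(n)$. Its collision probability $p_L(r)$ is a product of finite sums of Gaussian integrals over boxes, so it takes $\mathrm{polylog}(n)$ time to compute. We write $p^L_{ij}$ for its joint collision probabilities, and put $\zeta=1/\sqrt{\ln n}$.

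**Theorem 1.** *For all $C>0$ and $\delta\in(0,1)$ there is $n_0$ with the following property. If $n\ge n_0$ and a scheme $H$ has $p_H(1)\ge n^{-C}$, then some $L\in\mathcal L_n$ satisfies:*

*(a) $p_L(r)\ge n^{-\delta}p_H(1)$ for $1\le r\le1+\zeta$;*

*(b) $p_L(r)\le n^\delta p_H(r)+1/n$ for all $r\ge0$;*

*(c) for every query and every dataset of at most $n$ points,*

$$\sum_{i\in X}\sum_jp^L_{ij}\le n^\delta\sum_{i\in X^+}\sum_jp^H_{ij},$$

*where $X=\{i:1\le r_i\le1+\zeta\}$ and $X^+=\{i:|r_i-1|\le\delta\}$.*

The proof, given in the supplementary material, distinguishes three kinds of triples. On non-degenerate triples, Lemma 1 makes the functions $\Phi_H/\ln n$ precompact, so powers of fixed schemes imitate all others. Nearly collinear triples are removed by the offset. Triples with two very close data points cannot be compared one at a time, so we compare their sum.

## 6. Estimation without a diagnostic

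### 6.1. Lower confidence bounds

We do not try to identify the best member of the library. A non-negative estimator gives a valid lower bound on its mean whatever its variance, so we can take the largest of these bounds.

**Lemma 3.** *Let $Z_1,\dots,Z_t\ge0$ be i.i.d. with mean $\nu$. For $\theta,\lambda>0$ let*

$$B(\theta,t)=\frac\theta t\Big(\sum_{i\le t}\ln(1+Z_i/\theta)-\lambda\Big).$$

*Then $\mathbb P[B>\nu]\le e^{-\lambda}$. If also $\mathbb EZ_1^2\le M$ and $\frac12\sqrt{Mt/\lambda}\le\theta\le\sqrt{Mt/\lambda}$, then $\mathbb P[B<\nu-3\sqrt{M\lambda/t}]\le e^{-\lambda}$.*

### 6.2. The data structure

Fix $A\ge1$ and let $\Delta=\ln2/\lceil\ln n\rceil$. The *inner band* is $X_0=\Lambda_0$, with scale $\rho_0=1$. For integers $b$ with $\ln2\le b\Delta\le(A+1)\ln n$, the *outer band* $X_b=\{i:b\Delta\le r_i^\alpha<(b+1)\Delta\}$ has scale $\rho_b=(b\Delta)^{1/\alpha}$. There are $O(\ln^2n)$ bands, and each lies in one level.

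A *candidate* for band $b$ hashes the whole dataset, divided by $\rho_b$, with some $L\in\mathcal L_n$. It either samples, or scans with a rate $\gamma\in[n^{-2A-7},1]$ that is a power of two. A point that is read contributes only if it lies in $X_b$. The mean of a candidate is therefore at most $s_b=\sum_{i\in X_b}k_i$.

**Lemma 4.** *Fix $\alpha$, $A$ and $\delta>0$. For all large $n$ and every instance, each non-empty band has a candidate with mean $s_b$ whose expected cost $c$ and second moment $M$ satisfy $cM\le n^\delta V^*s^2$.*

**Algorithm 1** Universal Hashing-Based Estimation

**Input:** dataset $P$, budget $m$, parameters $A,\delta$.

1. Set $T=\lceil mn^{\delta/2}\rceil$ and $\lambda=3\ln n$.
2. *Preprocessing:* build $T$ independent tables for every band and candidate.
3. *Query:* for each candidate, read its tables in order, stopping before the total cost exceeds $T$.
4. Compute $B(\theta,t)$ for each completed prefix of $t$ tables and each power of two $\theta\in[n^{-A-2},2n^3]$.
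5. Let $\hat s_b$ be the maximum of $0$ and all values computed for band $b$.

**Output:** $\hat\mu=\frac1n\sum_b\hat s_b$.

**Theorem 2.** *For all $\alpha>0$, $A\ge1$ and $\delta\in(0,1)$ there is $n_0$ such that the following holds for $n\ge n_0$, every $d$ and every $1\le m\le n$. Algorithm 1 uses preprocessing time and space $O(dmn^{1+\delta})$ and query time $O(dmn^\delta)$. For every dataset and every fixed query with $\mu\ge n^{-A}$, with probability at least $0.99$,*

$$\Big(1-\sqrt{V^*(P,q)/m}\Big)\mu\le\hat\mu\le\mu.$$

## 7. Limits of diagnostics

### 7.1. Pairwise bounds

The diagnostic of Siminelakis et al. (2019) begins by replacing $p_{ij}$ with $\min\{p_i,p_j\}$ in (1). Their hard synthetic instances place clusters along rays from the query. On a single ray, this replacement can lose everything.

**Proposition 1.** *For the Gaussian kernel and every $n\ge3$ there is an instance with $\mu\ge n^{-4}$ and $V^*=O(1)$ on which every scheme has*

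$$\sum_{i,j}k_i^2\,\frac{\min\{p_i,p_j\}}{p_i^2}\ge\frac{n-1}4\,s^2.$$

*The same lower bound holds for $M(H)$ itself if $f=g$ and the buckets are convex, as for RS and Euclidean LSH.*

*Proof.* Let $q=0$, let $(\sqrt2-1)\|x_1\|^2=\ln(n-1)$, and put $x_2=\dots=x_n=2^{1/4}x_1$. Then $k_1=(n-1)k_2$ and $s=2k_1$. Corollary 1(i) gives $p_2\ge p_1^2$. So the terms with $i=1$ and $j>1$ total at least $(n-1)k_1^2$. A convex bucket containing $q$ and $x_j$ contains $x_1$, so in that case $p_{1j}=p_2$ and the same bound applies to $M(H)$.

Now use $O_7$ at scale $\|x_1\|$. By (3), $p_{1j}=0$ for $j>1$. Hence $M=k_1^2(1/p_1+1/p_2)$, where $p_1,p_2$ are positive absolute constants. □

### 7.2. Stopping rules

Algorithm 1 does not report how accurate its answer is. Adaptive Mean Relaxation (Charikar & Siminelakis, 2017; Siminelakis et al., 2019) chooses its own sample size, but does so from a worst-case variance bound. An analogue driven by $V^*$ would refute SETH.

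**Theorem 3.** *Assume randomized SETH. For every $c\ge1$ there is $A$ such that no data structure for the Gaussian kernel has both of the following properties:*

*(i) preprocessing takes time $O(dn^c)$;*

*(ii) on every instance with $\mu\ge n^{-A}$, with probability at least $2/3$, it halts in time $O(d\sqrt n\,V^*)$ and returns $\mu$ up to a factor $2$.*

# Supplementary material

**Outline.** Section A proves the regularity and approximation lemmas. Section B proves Theorem 1. Section C analyzes Algorithm 1, and Section D proves Theorem 3.

## A. Collision probabilities

### A.1. Proof of Lemma 1

If $U_0=0$ almost everywhere, both sides are infinite. Otherwise the function $U(z)=\mathbb E\,U_0(z+\sigma w)$, with $w$ standard Gaussian, is positive. It is translation invariant and has bounded derivatives of all orders. Moreover $U=\mathbb E\sum_\ell\prod_aJ_{a,\ell}(z_a)$, where $J(z)=\mathbb E_wF(z+\sigma w)$ denotes the smoothing of $F$.

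**A gradient bound.** We have $\sigma\nabla J(z)=\mathbb E_w[wF(z+\sigma w)]$. Suppose $J(z)>0$, and reweight $w$ by the density $F(z+\sigma w)/J(z)$, which is at most $1/J(z)$. Let $v$ be the new mean of $w$. Jensen's inequality applied to $e^{\langle v,w\rangle}$ gives $e^{\|v\|^2}\le e^{\|v\|^2/2}/J$. Therefore

$$\|\nabla J\|\le\sigma^{-1}J\sqrt{2\ln(1/J)}.$$

**Mixed derivatives.** Let $a\ne b$. By Fubini's theorem, the gradient bound and $2\sqrt{xy}\le x+y$,

$$|\nabla_a\cdot\nabla_bU|\le\sigma^{-2}\,\mathbb E\sum_\ell\Big(\prod_cJ_{c,\ell}\Big)\Big(\ln\frac1{J_{a,\ell}}+\ln\frac1{J_{b,\ell}}\Big).$$

Let $h(x)=x\ln(1/x)$, which is concave with $h(0)=0$. The first logarithm contributes at most $\mathbb E\sum_\ell J_{b,\ell}\,h(\prod_{c\ne b}J_{c,\ell})$. The weights $J_{b,\ell}$ have total mass at most one, so Jensen's inequality bounds this by $h(U)$. The second logarithm is symmetric. Hence

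$$|\nabla_a\cdot\nabla_bU|\le2h(U)/\sigma^2.\tag{4}$$

**Interpolation.** Let $Z_a(t)=\sqrt{1-t}\,Gy_a+\sqrt t\,G'y'_a$ with $G,G'$ independent, and let $\psi(t)=\mathbb E\,U(Z(t))$. Then $\psi(0)=\pi(Y^\sigma)$ and $\psi(1)=\pi(Y'^\sigma)$. Gaussian integration by parts gives

$$\psi'=\frac12\sum_{a,b}\big(\langle y'_a,y'_b\rangle-\langle y_a,y_b\rangle\big)\,\mathbb E\,\nabla_a\cdot\nabla_bU.$$

Translation invariance gives $\nabla_a\cdot\nabla_aU=-\sum_{b\ne a}\nabla_a\cdot\nabla_bU$. This removes the diagonal terms, which are the only ones that could depend on $D$:

$$\psi'=-\frac12\sum_{a<b}\big(\|y'_a-y'_b\|^2-\|y_a-y_b\|^2\big)\,\mathbb E\,\nabla_a\cdot\nabla_bU.$$

By (4) and concavity, $|\psi'|\le\|Y-Y'\|_1\,h(\psi)/\sigma^2$. Grönwall's inequality for $\ln(1/\psi)$ completes the proof. □

### A.2. Proof of Corollary 1

For any system on two points, Lemma 1 with $\sigma^2=r^2/2$ shows that $\Phi(r)$ and $\Phi(r')$ are within a factor $\exp(2(r'^2/r^2-1))$. Divide $[r,r']$ into geometric steps and let their number grow. The product of the factors tends to $(r'/r)^4$, which proves (i).

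The triple $Y_{r,u}$ arises by jittering two copies of a point $z$ by $u/\sqrt2$, where $\|z-q\|^2=r^2-u^2/2$. Let $J_\ell$ be the smoothing of $\mathbf 1[g=\ell]$ at that scale. Then

$$\pi_H(Y_{r,u})=\mathbb E\sum_\ell\mathbf 1[f(Gq)=\ell]\,J_\ell(Gz)^2.$$

This is a system on two points, so (ii) follows from the same argument.

For (iii), let $W$ be Brownian motion in $\mathbb R^D$. Consider the martingale $\mathbb P[g(W_{r^2})=f(0)\mid f,g,W_t]$. Its second moment at time $t=r^2-u^2/2$ equals $\pi_H(Y_{r,u})$, and this moment is non-decreasing in $t$. □

### A.3. Proof of Lemma 2

Tile space by randomly shifted cubes of side $R$. Label a point by its cube and by the value of $f$ or $g$ at its relative position in $[0,R)^D$. When all points lie in one cube, translation invariance shows that they collide with the original probability. As $R\to\infty$, this event has probability tending to one, uniformly over bounded configurations.

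Next, replace each of $f$ and $g$ on every cell by its most frequent value there. By the Lebesgue density theorem and bounded convergence, the expected fraction of the cube that changes tends to zero as $w\to\infty$. Each relative position is uniform and independent of $(f,g)$, so all collision probabilities change by a uniformly small amount.

After renaming labels, only finitely many tables are possible. Rounding their probabilities to rationals gives a table scheme. □

## B. Proof of Theorem 1

Suppose the theorem fails. Then for infinitely many $n$ there is a scheme $H=H_n$ with $p_H(1)\ge n^{-C}$ for which no member of $\mathcal L_n$ works. Put $\varepsilon=\delta/9$. We find a member that works for all large $n$ in a subsequence. None of the choices below depends on the dataset.

### B.1. The limiting exponent

Let $\Omega$ consist of the pairs at positive distance and the non-collinear triples. Take a compact subset of $\Omega$. Its Gram matrices, with $q$ as origin, are uniformly positive definite. Hence there is $\sigma\in(0,1]$ such that all its members have the form $Y^\sigma$.

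For $\|x-q\|=1$, Jensen's inequality and Corollary 1(i) give

$$\Phi_H((q;x,x)^\sigma)\le2\,\Phi_H((q;x)^\sigma)\le18C\ln n.$$

By Lemma 1, the functions $\Phi_{H_n}/\ln n$ are therefore bounded and equicontinuous on the compact set. By the Arzelà–Ascoli theorem we may pass to a subsequence on which

$$\Phi_{H_n}/\ln n\to\varphi\quad\text{uniformly on compact subsets of }\Omega,\tag{5}$$

with $\varphi$ finite and continuous. Let $E=\varphi(1)\le C$. By Corollary 1(iii), $\varphi(Y_{1,u})$ decreases to a limit $E_0$ as $u\downarrow0$.

### B.2. Clusters collide often under $H$

We claim that for all small $\eta>0$ and then all large $n$, the following holds. If $Q$ is a set of data points within distance $\eta$ of some $x_0$ with $1\le\|x_0-q\|\le1+\zeta$, then

$$\sum_{i,j\in Q}p^H_{ij}\ge|Q|^2n^{-E_0-3\varepsilon}.\tag{6}$$

Fix $\vartheta\in(0,1)$ with $\varphi(Y_{1,2\sin(\vartheta/2)})<E_0+\varepsilon/2$. Put $q=0$, take two new orthonormal axes $e,e'$, and define

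$$z=x_0\cos\vartheta+e\|x_0\|\sin\vartheta,\qquad z'=x_0\cos\vartheta+e'\|x_0\|\sin\vartheta.$$

For $i\in Q$, the triple $(q;x_i,z)$ is within $O(\eta+\zeta)$ of $Y_{1,2\sin(\vartheta/2)}$. The triple $(q;z,z')$ is within $O(\zeta)$ of $Y_{1,\sqrt2\sin\vartheta}$. So (5) gives, for small $\eta$ and large $n$,

$$\pi_H(q;x_i,z)\ge n^{-E_0-\varepsilon},\qquad\pi_H(q;z,z')\le n^{-E_0+\varepsilon}.$$

Let $\xi=|I\cap Q|$. Let $\chi$ be the conditional probability that $z$ collides with $q$, given $f$, $g$ and the restriction of $G$ to $\mathbb R^d$. Then

$$\mathbb E\xi^2=\sum_{i,j\in Q}p^H_{ij},\qquad\mathbb E[\xi\chi]=\sum_{i\in Q}\pi_H(q;x_i,z),\qquad\mathbb E\chi^2=\pi_H(q;z,z').$$

The inequality $\mathbb E\xi^2\ge(\mathbb E[\xi\chi])^2/\mathbb E\chi^2$ proves (6).

Fix such an $\eta\le\delta/4$, small enough that also

$$\varphi(r)\le E+\varepsilon\quad\text{and}\quad\varphi(Y_{r,u})\ge E_0-\varepsilon\qquad\text{for }|r-1|\le2\eta,\ 0<u\le\eta.\tag{7}$$

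The first condition can be met by continuity, and the second by Corollary 1(ii). Put $\kappa=\lceil1/\varepsilon\rceil$ and $\eta'=\eta/\kappa$.

### B.3. Choosing the library member

**The offset.** Fix $N$ with $\eta'(N-1)\ge2$, and let $\omega=\max_{1\le r\le2}\Phi_{O_N}(r)$. A collision requires $Gx>Gq$, so $\ln2\le\omega<\infty$. Set

$$l=\lfloor\varepsilon\ln n/\omega\rfloor,\qquad\beta=e^{-(C+3)\omega/\varepsilon}.$$

Then $p_{O_N}(r)^l\ge n^{-\varepsilon}$ on $[1,2]$, and $\beta^l\le n^{-C-2}$ for large $n$.

Call a configuration *separated* if it is a pair, or a triple with $1\le\|x-q\|\le2$ and $\|y-x\|\ge\eta'$. Let $\mathcal K$ be the set of separated configurations with $\pi_{O_N}\ge\beta$. It is closed and bounded. It contains no pair at distance zero, and by (3) it contains no collinear triple. So $\mathcal K$ is a compact subset of $\Omega$.

**The jitter.** Choose $\sigma\le\eta/2$, with $1/\sigma$ an integer, such that $|\varphi(Y^\sigma)-\varphi(Y)|\le\varepsilon$ on $\mathcal K$. Let $R\ge4$ bound all distances in $\mathcal K$. The set $\mathcal K'=\{Y^\sigma:\operatorname{diam}Y\le R\}$ is also a compact subset of $\Omega$.

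**The table.** By (5), there is a fixed $n_1\ge8$ such that $\Phi_{H_{n_1}}/\ln n_1$ is within $\varepsilon/2$ of $\varphi$ on $\mathcal K'$. In particular $\pi_{H_{n_1}}$ is bounded away from zero there. Lemma 2 then gives a table scheme $S$ with $|\Phi_S/\ln n_1-\varphi|\le\varepsilon$ on $\mathcal K'$. Take $j_0=\lceil\ln n/\ln n_1\rceil$ copies of $S$. For large $n$,

$$n^{-\varphi(Y)-2\varepsilon}\le\pi_S(Y)^{j_0}\le n^{-\varphi(Y)+2\varepsilon}\qquad(Y\in\mathcal K').\tag{8}$$

The objects $S,\sigma,N$ do not depend on $n$, and $j_0,l\le\ln n$ for large $n$. So they define a member $L\in\mathcal L_n$ once $n$ is large. On pairs, and on triples with distinct indices, its collision probability is

$$\pi_L(Y)=\pi_S(Y^\sigma)^{j_0}\,\pi_{O_N}(Y)^l.$$

### B.4. Verifying the three properties

For $1\le r\le1+\zeta$, (7) and (8) give $p_L(r)\ge n^{-E-4\varepsilon}$. By (5) this is at least $n^{-5\varepsilon}p_H(1)$, which proves (a).

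Every separated configuration satisfies

$$\pi_L(Y)\le n^{4\varepsilon}\pi_H(Y)+n^{-C-2}.\tag{9}$$

Inside $\mathcal K$ this follows from (8), the choice of $\sigma$ and (5). Outside $\mathcal K$ it follows from $\beta^l\le n^{-C-2}$. For pairs, (9) implies (b).

It remains to prove (c). Write $\Sigma=\sum_{i\in X^+}\sum_jp^H_{ij}$. Call $(i,j)$ *close* if $i\in X$, $j\ne i$ and $\|x_i-x_j\|<\eta'$.

**Terms that are not close.** Inequality (9) applies to all of these, including the diagonal terms. By (5), $p^H_{ii}\ge n^{-C-1}$ for $i\in X$, so the additive errors in (9) total at most $\Sigma$. These terms therefore contribute at most $(n^{4\varepsilon}+1)\Sigma$.

**One close term.** Condition on everything except the jitter of the two data points. The Cauchy–Schwarz inequality gives

$$\pi_S((q;x_i,x_j)^\sigma)^2\le\pi_S((q;x_i,x_i)^\sigma)\,\pi_S((q;x_j,x_j)^\sigma).$$

Both configurations on the right have the form $Y_{r,\sqrt2\sigma}$ with $|r-1|\le2\eta$. By (7) and (8),

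$$p^L_{ij}\le n^{-E_0+3\varepsilon}.\tag{10}$$

**Counting close terms.** Remove points in rounds until no point of $X$ remains. In each round pick a remaining point $x_0$ of $X$, and let $Q_t$ be the set of remaining points within distance $t\eta'$ of it. Since $1\le|Q_0|$ and $|Q_\kappa|\le n$, some $t<\kappa$ has $|Q_{t+1}|\le n^\varepsilon|Q_t|$. Remove $Q=Q_t$.

Charge each close pair to the first round that removes one of its points. Both points lie in $Q_{t+1}$ in that round. So there are at most $n^{2\varepsilon}\sum_Q|Q|^2$ close pairs.

The removed sets are disjoint, lie in $X^+$, and satisfy (6). Together with (10), this bounds the sum of the close terms by

$$n^{-E_0+5\varepsilon}\sum_Q|Q|^2\le n^{8\varepsilon}\Sigma.$$

The total is at most $3n^{8\varepsilon}\Sigma\le n^\delta\Sigma$ for large $n$. This proves (c) and contradicts the choice of $H_n$. □

## C. Analysis of the data structure

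### C.1. Proof of Lemma 3

Since $\mathbb E\prod_i(1+Z_i/\theta)\le e^{t\nu/\theta}$, Markov's inequality gives the first claim.

For the second, use $(1+x)^{-1}\le1-x+x^2$ for $x\ge0$. It gives $\mathbb E\prod_i(1+Z_i/\theta)^{-1}\le\exp(-t\nu/\theta+tM/\theta^2)$. Except with probability $e^{-\lambda}$, we thus have $B\ge\nu-M/\theta-2\lambda\theta/t$. The loss is convex in $\theta$ and equals $3\sqrt{M\lambda/t}$ at both ends of the stated interval. □

### C.2. Proof of Lemma 4

Let $\varepsilon\in(0,1/4)$ be a small constant. We write $\lesssim$ for an inequality that holds for large $n$ up to a factor $n^{O(\varepsilon)}$. The constant in the exponent depends only on $\alpha$ and $A$. It suffices to prove $cM\lesssim V^*s^2$.

**The inner band.** Sample with $l=\lfloor\varepsilon\ln n\rfloor$ copies of $O_0$. We have $p_{O_0}(r)=\mathbb E(1-r|w|)_+$ for a standard Gaussian $w$. This is at least $1/3$ for $r\le1$, and it is always at most $1/r$. So $p_i\ge n^{-2\varepsilon}$ on $X_0$, and for large $n$ we have $p_j\le1/n$ beyond the constant distance $R=e^{2/\varepsilon}$.

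At most $se^{R^\alpha}$ points lie within distance $R$, and $1\le|X_0|\le2s$. Using $p_{ij}\le p_j$,

$$M\le n^{4\varepsilon}|X_0|\,(se^{R^\alpha}+1)\lesssim s^2\le V^*s^2.$$

**An outer band.** By Definition 2, one of two cases holds. Either some $H$ has $M(H)\le2V^*s^2$, in which case we put $\gamma=1$. Or some $(H,\gamma)$ has $cM_\ell\le2V^*s^2$ for the level containing $X_b$.

We have $2V^*s^2\le2n^3$, and $k_i\ge n^{-A-1}/2$ on $X_b$. In both cases the diagonal terms of (1) or (2) give $\gamma p_i^H\ge n^{-2A-6}$ on $X_b$.

Rescale the points and $H$ so that $\rho_b=1$. For large $n$, the distances in $X_b$ then lie in $[1,1+\zeta]$. By Corollary 1(i), $p:=p_H(1)\ge n^{-C}$ with $C=4A+12$. Let $L$ be given by Theorem 1 with parameters $C$ and $\varepsilon$. By (a), its candidates have mean $s_b$.

Put $k_*=e^{-b\Delta}$, so that $k_i\le k_*$ on $X_b$. Corollary 1(i) and the bound $b\Delta\le(A+1)\ln n$ give, for $i\in X^+$,

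$$p_i^H\le p^{1-4\varepsilon}\lesssim p,\qquad k_i\ge k_*^{(1+\varepsilon)^\alpha}\gtrsim k_*.\tag{11}$$

In the first case, sample with $L$. By (a), (c) and (11), the second moment is

$$M\lesssim\frac{k_*^2}{p^2}\sum_{i\in X_b}\sum_jp^L_{ij}\lesssim\frac{k_*^2}{p^2}\sum_{i\in X^+}\sum_jp^H_{ij}\lesssim M(H).$$

In the second case, scan with $L$, rounding $\gamma$ down to a power of two. By (b), the expected cost is at most $2n^\varepsilon c$. Apply (a), then (c) to the dataset $X_b$ alone, and then (11):

$$M\lesssim\frac{k_*^2}{p^2}\sum_{i,j\in X_b}p^H_{ij}+\frac{k_*^2|X_b|}{\gamma p}\lesssim M_\ell.$$

The last step uses $\gamma\le1$ for the diagonal terms. □

### C.3. Proof of Theorem 2

There are $\mathrm{polylog}(n)$ bands, candidates and values of $\theta$. Each candidate stores $T$ tables and spends at most $T$ units of cost on a query. This gives the time and space bounds.

Define $B(\theta,t)$ for all $t\le T$, whether or not the algorithm computes it. There are $T\,\mathrm{polylog}(n)=o(n^2)$ such values. By Lemma 3, each exceeds the corresponding $s_b$ with probability at most $n^{-3}$. Hence $\hat\mu\le\mu$ with probability $1-o(1)$.

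For each non-empty band, take the candidate of Lemma 4 with parameter $\delta/8$, and put $t=\lfloor T/(cn^{\delta/8})\rfloor$.

Suppose $t\ge1$. By Markov's inequality, the first $t$ tables are completed except with probability $n^{-\delta/8}$. Since $n^{-2A-2}/4\le M\le n^4$, the grid contains a value of $\theta$ suitable for Lemma 3. So, except with a further probability $n^{-3}$,

$$s_b-\hat s_b\le3\sqrt{\frac{2\lambda\,cM\,n^{\delta/8}}T}\le5\sqrt\lambda\,n^{-\delta/8}\,s\sqrt{V^*/m}.$$

If $t=0$, then $cn^{\delta/8}>T$. The same bound then holds because $s_b-\hat s_b\le s_b\le\sqrt M$.

Summed over the $O(\ln^2n)$ bands, the failure probability is $o(1)$, and for large $n$ the loss is at most $\frac12s\sqrt{V^*/m}$. Points in no band have $k_i<n^{-A-1}$. They contribute at most $n^{-A}\le s/n\le\frac12s\sqrt{V^*/m}$. □

## D. Proof of Theorem 3

We use the following theorem of Rubinstein (2018). Under SETH, for every $\delta>0$ there are $\epsilon>0$ and $C$ with this property: given two sets of $N$ points in $\{0,1\}^d$ with $d\le C\log N$, their minimum Hamming distance cannot be approximated within $1+\epsilon$ in time $O(N^{2-\delta})$. We take $\delta=1/(5c)$ and assume that the data structure exists.

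For a small constant $\gamma>0$, Hamming balls of radius $\gamma\log N$ contain at most $\sqrt N$ points. Distances up to this radius can be found by enumeration in time $\tilde O(N^{3/2})$. It remains, for each integer $t\in[\gamma\log N,d]$, to distinguish minimum distance at most $t$ from minimum distance at least $(1+\epsilon)t$.

Split the first set into blocks of $n/2=\lceil N^{1/(2c)}\rceil$ points, and use the second set as queries. To each block add $n/2$ copies of the center of the cube. Append one coordinate, equal to $0$ for queries, $\sqrt{d/4}$ for block points and $\sqrt{(1+\epsilon)t}$ for the copies. Finally, multiply all coordinates by $\sqrt\beta$, where $\beta=\ln(5n)/(\epsilon t)$.

For every query, each copy has kernel value $v=\exp(-\beta(d/4+(1+\epsilon)t))$. Since $d/t=O(1)$, we have $\mu\ge v/2\ge n^{-A}$ for a constant $A$ depending only on $c$. There are two cases to distinguish.

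- If all block points are at Hamming distance at least $(1+\epsilon)t$, then all kernel values are at most $v$. So $\mu\le v$, and RS shows that $V^*\le2$.
- If some block point is at Hamming distance at most $t$, its kernel value is at least $5nv$. So $\mu\ge5v$.

Run the query for the time allowed when $V^*=2$. Answer "far" exactly when it halts with a value at most $2v$. In both cases the answer is correct with probability at least $2/3$. A majority of $O(\log N)$ independent copies makes all these answers correct with high probability.

The total time is

$$\tilde O\Big(N^{3/2}+\frac Nn\big(n^c+N\sqrt n\big)\Big)=\tilde O\big(N^{2-1/(4c)}\big),$$

which contradicts Rubinstein's theorem. □
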